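# Stable Takens' Embeddings of Generic Hyperbolic Attractors Require Inertial Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attractor of box-counting dimension $d$ is reconstructed one-to-one by a typical delay coordinate map with $M>2d$ delays. Robustness to noise calls for a *stable* embedding, which preserves distances up to bounded factors. For linear systems, the number of delays needed for stability is known not to depend on the dimension $N$ of the state space. We identify the quantity that governs this number for chaotic systems. If a hyperbolic attractor of a $C^1$-generic system has a stable embedding in $\mathbb R^M$, by delay coordinates or by any other map, then it lies in an attracting, locally invariant manifold of dimension at most $M$. Conversely, if $n$ is the least dimension of such a manifold, then $n+\lfloor d\rfloor+1$ delays suffice. The gap between $n$ and $d$ can be almost the whole state space. For each $N\ge3$ we construct a $C^2$-open set of systems, including polynomial ones, with $d$ as close to one as we like. Three delays reconstruct their attractors one-to-one, but no $N-1$ measurements of any kind do so stably.

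## I. Introduction

A dynamical system is often seen only through a scalar time series. Let the state evolve in $\mathbb R^N$ by $x_{t+1}=f(x_t)$, let $\mathcal M$ be its attractor, and suppose that we record $h(x_t)$. The *delay coordinate map* with $M$ delays is

$$F(x)=\big[h(x)\;\;h(f^{-1}x)\;\cdots\;h(f^{-(M-1)}x)\big]^T. \tag{1}$$

Takens [2] showed that $F$ generically embeds a manifold when $M$ exceeds twice its dimension. Sauer, Yorke and Casdagli [3] removed the manifold: $F$ is typically one-to-one on $\mathcal M$ when $M>2d$, where $d$ is the box-counting dimension of $\mathcal M$. Their theorem is the usual justification for studying a strange attractor of a very large system with a few delays.

A one-to-one map can still amplify noise without bound. Yap and Rozell [1] therefore asked when $F$ is a *stable embedding*, meaning that for some $C>0$ and $0\le\delta<1$,

$$C(1-\delta)\le\frac{|F(x)-F(y)|^2}{|x-y|^2}\le C(1+\delta)\qquad\text{for all distinct }x,y\in\mathcal M. \tag{2}$$

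For a linear system with $d_0$ persistent frequencies, they proved under explicit nondegeneracy conditions that $2d_0$ delays give (2), whatever the value of $N$. They also bounded $\delta$ for larger $M$, and proposed the nonlinear case as the main goal.

The count $2d_0$ has two readings. For independent frequencies it is twice the dimension of the attractor. It is also the dimension of the attracting invariant subspace that contains the attractor. For a strange attractor the two readings separate. The first predicts a stable version of the theorem in [3]. The second predicts that stability needs a low-dimensional attracting invariant manifold, called an *inertial manifold*.

The main contribution of this paper is to prove that the second reading is correct for generic hyperbolic attractors. Let $n$ be the least dimension of an inertial manifold, and let $M_*$ be the least number of delays for which some observation function gives (2). We show that

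$$n\le M_*\le n+\lfloor d\rfloor+1\le 2n+1. \tag{3}$$

The lower bound is the substance of the result. It applies to every map from $\mathcal M$ to a Euclidean space, so it also covers multiple sensors, nonuniform delays, filters and learned encoders. We then give open sets of smooth systems for which $M_*\ge N$ although $d$ is close to one. Thus the theorem of [3] has no stable version in which the number of delays depends only on $d$.

## II. Background and Related Work

### A. Nonlinear Systems and Inertial Manifolds

Let $U\subset\mathbb R^N$ be a compact domain with smooth boundary. Write $\mathcal E^r$ for the space of $C^r$ embeddings $f:U\to\operatorname{int}U$, with the $C^r$ topology. A property is *generic* if it holds on a residual set, that is, on a countable intersection of open dense sets. The *attractor* of $f$ is

$$\mathcal M=\bigcap_{t\ge0}f^t(U),$$

and $d$ is its upper box-counting dimension. The attractor consists of the points with an infinite backward orbit. In particular, it contains the unstable manifolds of its periodic orbits.

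A *basic set* is an infinite compact invariant set $\Gamma$ that is transitive, locally maximal and hyperbolic, with splitting $E^u\oplus E^s$. Horseshoes are examples. We call $\mathcal M$ a *hyperbolic attractor* if it is itself a basic set.

Let $V'$ and $V''$ be invariant bundles over a compact invariant set. We say that $V'$ *$\ell$-dominates* $V''$ if

$$|Df^\ell v''|\le\tfrac12|Df^\ell v'|$$

for all unit vectors $v'\in V'$ and $v''\in V''$ at the same point. We omit $\ell$ when its value does not matter. A *strong stable bundle* is a uniformly contracted invariant bundle $G$, possibly zero, that is dominated by an invariant complement. It is tangent to invariant *leaves* $W^G(x)$.

**Definition II.1.** An *inertial manifold* of a compact invariant set $\Gamma$ is a $C^1$ submanifold $S\supset\Gamma$ with two properties:

1. $S\cap f(S)$ contains a neighborhood of $\Gamma$ in $S$.
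2. Along $\Gamma$, the tangent bundle of $S$ dominates a complementary strong stable bundle.

The *inertial dimension* $n(\Gamma)$ is the least dimension of such a manifold.

This is the local form of the notion used for dissipative partial differential equations. An open set qualifies, so $d\le n(\mathcal M)\le N$.

We say that $G$ has a *connection* if two distinct points of $\Gamma$ lie on one leaf. The following is the Main Theorem of [6], applied to $f^{-1}$.

**Theorem II.1 (Bonatti–Crovisier [6]).** *If a strong stable bundle $G$ over $\Gamma$ has no connection, then $\Gamma$ has an inertial manifold of dimension $N-\dim G$.*

### B. Attractor Embeddings

We say that $f$ satisfies condition $(\mathrm P_M)$ if it has finitely many periodic points of period at most $M$, and the derivative over one period has distinct eigenvalues at each of them. A generic $f\in\mathcal E^r$ satisfies $(\mathrm P_M)$ for all $M$.

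**Theorem II.2 (Sauer–Yorke–Casdagli [3]).** *If $M>2d$ and $(\mathrm P_M)$ holds, then (1) is one-to-one on $\mathcal M$ for almost every $C^1$ function $h$. In particular, such functions are dense in $C^1(U)$.*

To see what this leaves open, suppose that $F$ is Lipschitz and one-to-one but not stable. Then there are pairs $x,y\in\mathcal M$ with $|F(x)-F(y)|=2\sigma$ and $|x-y|/\sigma$ arbitrarily large. At noise level $\sigma$, the midpoint of $F(x)$ and $F(y)$ is consistent with both states. Hence no estimator of the state has error bounded by a constant times the noise level.

### C. Related Work

Eftekhari, Yap, Wakin and Rozell [4] proved a stable embedding theorem for nonlinear systems, first for manifolds and then for strange attractors. It assumes that a certain stable rank is large. Ng and Kutz [5] extended the linear theory to nonuniform sampling. These results are sufficient conditions. For arbitrary sets of finite box-counting dimension, typical projections to enough coordinates have Hölder inverses [7], which is weaker than (2).

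For parabolic equations, Romanov [8] gave criteria for bi-Lipschitz projections of attractors. Eden, Kalantarov and Zelik [9] constructed particular equations whose attractors have neither such projections nor inertial manifolds. In fractal geometry, small sets can have large Assouad dimension, which obstructs bi-Lipschitz embedding. See [10] for overlapping self-similar sets and [11] for planar self-affine sets. Like those papers, we find the obstruction by magnifying small pieces of the set. We know of no earlier result that derives an invariant manifold from the mere existence of a bi-Lipschitz embedding.

The closest dynamical result is Theorem II.1, which we use. Crovisier and Pujals [15] obtain connections at periodic points for quasi-attractors with a one-dimensional center. Our Lemma A.2 does so for basic sets in every codimension.

Several tools are borrowed. Rotating directions in the absence of domination goes back to Mañé [12] and Bonatti–Díaz–Pujals [13]. Affine models of strong homoclinic intersections appear in [14]. Appendix C adapts the limit geometries of [17] and the holonomy estimate of [18].

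## III. Stable Embeddings for Nonlinear Dynamical Systems

We begin with a sufficient condition, which follows from classical general position arguments. We then state the main result, which is its converse.

### A. Sufficient Number of Delays

**Theorem III.1.** *Let $f\in\mathcal E^1$ and $n=n(\mathcal M)$. Suppose that $M>\max\{2d,\;n+d-1\}$ and that $(\mathrm P_M)$ holds. Then (1) is a stable embedding of $\mathcal M$ for an open dense set of $h\in C^1(U)$.*

*Proof:* See Appendix B.

The term $2d$ separates distinct states. The term $n+d-1$ keeps $DF$ from annihilating a direction tangent to the inertial manifold. Since $\mathcal M$ may fill very little of that manifold, one might expect the second term to be wasteful. The next theorem shows that it is not.

### B. Necessary Number of Measurements

**Theorem III.2 (Stable embeddings force inertial manifolds).** *There is a residual set $\mathcal R\subset\mathcal E^1$ with the following property. Let $f\in\mathcal R$, and suppose that some map $F:\mathcal M\to\mathbb R^M$ satisfies (2). Then every basic set $\Gamma\subset\mathcal M$ has an inertial manifold of dimension at most $M$.*

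*Proof:* See Appendix A.

The map $F$ need not be differentiable or related to the dynamics. The attractor need not be hyperbolic, since every horseshoe inside it gives a lower bound on $M$. When it is hyperbolic, we may take $\Gamma=\mathcal M$ and combine the two theorems with $d\le n$.

**Corollary III.1 (Stable Takens' embedding of hyperbolic attractors).** *For generic $f\in\mathcal E^1$, if $\mathcal M$ is a hyperbolic attractor, then (3) holds with $n=n(\mathcal M)$.*

So a generic hyperbolic attractor can be stably reconstructed from a few delays exactly when the system itself reduces to a low-dimensional manifold near that attractor.

### C. Smooth Systems That Need Full Measurement

The proof of Theorem III.2 uses perturbations that are small only in the $C^1$ norm. The obstruction itself also occurs throughout open sets of smoother systems.

**Theorem III.3.** *Let $N\ge3$ and $0<\epsilon<1/2$. There are a solid torus $U\subset\mathbb R^N$ and a nonempty open subset of $\mathcal E^2$ in which every system has the following properties.*

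1. *$\mathcal M$ is a hyperbolic attractor with $d\le1+\epsilon$.*
2. *With three delays, (1) is one-to-one on $\mathcal M$ for almost every $h$.*
3. *No map $\mathcal M\to\mathbb R^{N-1}$ satisfies (2), for any $\delta<1$.*
4. *With $N+1$ delays, (1) is stable for an open dense set of $h$.*

*Proof:* See Appendix C.

Polynomial maps are dense in $\mathcal E^2$, so this set contains polynomial systems. For these systems, every sufficient condition for stability must fail when $M<N$.

## IV. Examples

### A. A Thin Attractor That Uses Every Direction

We describe the system behind Theorem III.3. Put $b=N-1$ and $\eta=1/(100b)$. Choose an $\eta$-net $u_1,\dots,u_J$ in the unit sphere of $\mathbb R^b$, and an integer $k\ge2J+7$. Let

$$\Theta_i=\big[\,i/k,\;(i+\tfrac12)/k\,\big]\subset(0,\tfrac12),\qquad 1\le i\le J.$$

Choose a smooth loop of unit vectors $u(\theta)$, $\theta\in\mathbb R/\mathbb Z$, equal to $u_i$ near $\Theta_i$. Choose a smooth function $\omega$ that is constant near each $\Theta_i$ and satisfies $\omega(\theta+1/k)=\omega(\theta)+2\pi/k$. Set

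$$a(\theta)=\tfrac12(\cos\omega(\theta),\sin\omega(\theta),0,\dots,0).$$

Identify $U$ with the product of $\mathbb R/\mathbb Z$ and the closed unit ball of $\mathbb R^b$. For $0<\lambda<1/(20k)$, define

$$f(\theta,z)=\Big(k\theta,\;\lambda\big(I+u(\theta)u(\theta)^T\big)z+a(\theta)\Big). \tag{4}$$

Two different angles with the same image have values of $a$ at distance at least $\sin(\pi/k)>4\lambda$. Hence $f$ is an embedding, and its attractor is a Smale solenoid.

Decreasing $\lambda$ drives $d$ to one. It does not change the shapes of the matrices $I+u_iu_i^T$, which stretch small pieces of the attractor in nearly any chosen direction. Suitable sequences of these stretches arrange points of the attractor into grids of dimension $N-1$.

### B. The Role of Transverse Contraction

Take a system from Theorem III.3 in $\mathbb R^n$, where $3\le n\le N$. Append $N-n$ very strongly contracted linear coordinates with distinct rates. The result has $M_*\in\{n,n+1\}$. The same $k$ can be used for every such $n$, so these attractors have conjugate dynamics and all have $d\le1+\epsilon$. Neither the topological dynamics nor a bound on $d$ therefore predicts $M_*$.

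Now take $n=3$ and append weakly contracted coordinates. The attractor still lies in $\mathbb R^3$. However, a strong stable bundle transverse to an inertial manifold must be a proper subbundle of the solenoid's stable plane, so $n(\mathcal M)\ge N-1$. For $N\ge5$, this shows that genericity cannot be dropped from Theorem III.2.

## V. Conclusion

For generic hyperbolic attractors, one-to-one reconstruction and stable reconstruction are governed by different quantities. The box-counting dimension is enough for the first. The inertial dimension determines the second, up to an additive $d+1$. The independence from $N$ found in [1] thus extends to these systems to the extent that their attractors lie in low-dimensional inertial manifolds.

Our results decide whether some $\delta<1$ is attainable, and do not estimate the best $\delta$. They concern maps, and their lower bounds reach flows through Poincaré sections. We have not proved Theorem III.2 for $C^r$-generic systems with $r>1$. For a nonhyperbolic attractor, we obtain an inertial manifold for each horseshoe but not one for the whole attractor. One missing step is a nonhyperbolic form of Lemma A.2, which is closely related to Question 1.10 of [6].

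## Appendix A. Proof of Theorem III.2

### A. Notation and preliminaries

*1) Hyperbolic theory.* We use the following standard facts about a basic set $\Gamma$ [19]–[21].

**(H1)** $\Gamma$ has local product structure and is a Hausdorff limit of its periodic orbits. For $g$ that is $C^1$-close to $f$, there is a conjugacy $c_g$ from $\Gamma$ to a basic set of $g$. It is continuous in the map and the point, and $\sup_x|c_g(x)-x|\le C\|g-f\|_{C^0}$.

**(H2)** Dominated splittings persist on these sets. Local leaves of a strong stable bundle $G$ are $C^1$ discs of uniform size inside the local stable manifolds. They depend continuously on the map and the point. Their tangent spaces, and all forward images of these spaces, lie in a fixed narrow cone field around $G$. At $z\in\Gamma$, the only subspace of dimension $\dim G$ whose forward images under $Df$ all stay in the cone field is $G(z)$.

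**(H3)** There is a finest splitting $E^s=E_1\oplus\dots\oplus E_s$, in which each bundle dominates the later ones and has no dominated splitting of its own. Moreover, $\ell$-dominated splittings with fixed $\ell$ and fixed dimensions pass to limits when the maps converge in $C^1$ and the invariant sets converge in the Hausdorff metric.

We also use a theorem of Bonatti, Gourmelon and Vivier [16].

**(H4)** Fix a dimension, a bound on matrices and their inverses, and $\epsilon>0$. Every periodic sequence of such matrices with sufficiently large period can be changed by at most $\epsilon$ in each term so that its product over one period has real eigenvalues with distinct moduli.

*2) Bumps.* Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The *bump* in $B(y,r)$ with displacement $v$ is

$$\psi(x)=x+\chi(|x-y|/r)\,v.$$

Its $C^1$ distance from the identity is $O(|v|/r)$.

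*3) Test sets.* The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse. A map satisfies (2) exactly when its distortion is finite. For $P\subset\mathbb R^m$, put

$$P^+=(P\times\{0\})\cup\{e_{m+1}\}\subset\mathbb R^{m+1}.$$

**Lemma A.1.** *For $m,K\ge1$ there is a finite set $P\subset\mathbb R^m$ such that $P^+$ has no embedding in $\mathbb R^m$ with distortion at most $K$. For any finite set, the absence of such an embedding persists under small movements of its points.*

*Proof.* Suppose that the first claim fails. Exhaust $\mathbb Q^m$ by finite sets containing $0$, and normalize their embeddings to fix $0$ and to have lower Lipschitz constant one. A diagonal limit extends to a bi-Lipschitz embedding of $(\mathbb R^m)^+$ in $\mathbb R^m$. The image of $\mathbb R^m\times\{0\}$ is closed by completeness and open by invariance of domain. It is therefore all of $\mathbb R^m$, which leaves no image for $e_{m+1}$. The second claim follows by taking limits of normalized embeddings in the same way. ∎

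### B. General proof approach

For positive integers $m$ and $K$, let $\mathcal O(m,K)$ consist of those $g\in\mathcal E^1$ for which the unstable manifolds of hyperbolic periodic orbits contain a finite set with no embedding in $\mathbb R^m$ of distortion at most $K$. Compact parts of unstable manifolds vary continuously, so $\mathcal O(m,K)$ is open. Let $\mathcal R$ be the complement of the union of the boundaries of these countably many open sets. It is residual.

Fix $f$ and a basic set $\Gamma$. Put $G_i=E_i\oplus\dots\oplus E_s$ and $G_{s+1}=0$. The bundle $G_1=E^s$ has a connection, by local product structure applied to two nearby periodic points. Let $j$ be the largest index for which $G_j$ has a connection, and write

$$G=G_j,\qquad V=E_j,\qquad m=N-\dim G_{j+1}-1\ge1.$$

Theorem II.1 gives $n(\Gamma)\le m+1$. We will prove that

$$f\in\overline{\mathcal O(m,K)}\qquad\text{for every }K. \tag{5}$$

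If $f\in\mathcal R$, then (5) puts $f$ in every $\mathcal O(m,K)$. Its attractor then has no stable embedding in $\mathbb R^m$. Hence (2) forces $M\ge m+1\ge n(\Gamma)$, which proves the theorem.

We obtain (5) in four steps.

1. Move the connection to a periodic orbit that nearly fills $\Gamma$.
2. Steer the resulting homoclinic orbit into the most contracted direction of $V$.
3. Turn this one homoclinic orbit into infinitely many.
4. Displace finitely many of them independently so that they form a copy of $P^+$.

### C. Moving the connection to a periodic orbit

**Lemma A.2.** *There are maps $g_k\to f$ and periodic orbits $O_k\subset c_{g_k}(\Gamma)$ converging to $\Gamma$ such that $W^u(O_k)\cap W^G(O_k)$ contains a point outside $O_k$.*

*Proof.* We construct a family of bumps that moves one point of a connection across the leaf of the other. A fixed point argument then transfers the connection to nearby pairs.

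*Choice of location.* We find connections $(x_i,y_i)$ on local leaves, with $y_i\to z\in\Gamma$, and radii $r_i\to0$, such that

$$\frac{|f^tx_i-y_i|}{r_i}\to\infty,\qquad\frac{|f^ty_i-y_i|}{r_i}\to\infty\qquad\text{for each }t\ne0. \tag{6}$$

In addition, one of the following will hold:

- (a) $|x_i-y_i|=2r_i$ for all $i$.
- (b) $x_i=p$ is one periodic point and $y_i=z\ne p$ for all $i$.

Start with any connection $(x,y)$. If its leaf contains a periodic point $p\in\Gamma$, a forward iterate of $x$ or $y$ gives a point $z\ne p$ close to $p$ on its local leaf. Then (b) and (6) hold for any $r_i\to0$.

Otherwise we take $(x_i,y_i)=(f^{t_i}x,f^{t_i}y)$ with $t_i\to\infty$, and define $r_i$ by (a). If the forward orbit of $y$ accumulates at a nonperiodic point $z$, choose $y_i\to z$. Then (6) is immediate.

If all accumulation points are periodic, then $y\in W^s(p)$ for a periodic point $p$. Indeed, an orbit that accumulates on a hyperbolic periodic orbit without converging to it also accumulates on nonperiodic points of its stable manifold. Choose $\rho<1$ strictly between the growth rates of $G$ and of its complement along the orbit of $p$. Then $|f^tx-f^ty|=O(\rho^t)$. On the other hand, $|f^ty-f^tp|/\rho^t$ is unbounded, because $y\notin W^G(p)$. We can thus choose $t_i$ so that $z=f^{t_i}p$ is constant and $|y_i-z|/r_i\to\infty$. When $t\ne0$ is a multiple of the period, (6) follows from the invertibility of $Df^t(z)-I$. For other $t$ it is immediate.

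*Effect of a bump.* Put $W=(E_1\oplus\dots\oplus E_{j-1})(z)$, and fix a small $\epsilon>0$. For $v\in W$ with $|v|\le\epsilon r_i$, let $g_v=\psi\circ f$, where $\psi$ is the bump in $B(y_i,r_i)$ with displacement $v$. Write $c_v=c_{g_v}$. We claim that, uniformly in $v$ as $i\to\infty$,

$$c_v(y_i)=y_i+v+o(r_i),\qquad c_v(x_i)=x_i+o(r_i). \tag{7}$$

Take any sequence of displacements with $v/r_i\to\hat v$. By (H1), the vectors

$$w_t=\big(c_v(f^ty_i)-f^ty_i\big)/r_i$$

are bounded by $C\epsilon$. For small $\epsilon$, the bump therefore adds exactly $v$ to this orbit at time zero. By (6), it adds nothing at any other fixed time once $i$ is large. Every limit of $(w_t)$ is a bounded solution of

$$w_t=Df(f^{t-1}z)\,w_{t-1}+\mathbf 1_{\{t=0\}}\,\hat v,\qquad t\in\mathbb Z.$$

Hyperbolicity makes this solution unique. Since $\hat v\in E^s(z)$, it vanishes for $t<0$ and has $w_0=\hat v$. In case (a), the same argument for $x_i$ has no forcing term. In case (b), $c_v(p)=p$. This proves (7).

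Near $z$, the local leaf of $c_v(x_i)$ is a graph over $G(z)$ with values in $E^u(z)\oplus W$. Measure the offset of $c_v(y_i)$ from this graph in $E^u(z)\oplus W$, and let $\Omega(v)$ be its $W$-component. We claim that

$$\Omega(v)=v+o(r_i). \tag{8}$$

In case (a), (6) implies that any fixed number of iterates of $g_v$ and $f$ agree on $B(y_i,4r_i)$ for large $i$. By (H2), the tangent spaces of the leaf in this ball converge to $G(z)$. The case $v=0$ shows that $y_i-x_i$ is within $o(r_i)$ of $G(z)$. Now (7) gives (8).

In case (b), the forward images of a small disc around $z$ in $W^G(p)$ stay away from $z$. For large $i$ they miss the bump, so the disc still lies in the local leaf of $p$. It is tangent to $G(z)$ at $z$, and (7) again gives (8).

*Transfer to a periodic orbit.* Fix $i$ so large that $|\Omega(v)-v|<\epsilon r_i/3$ on the whole ball of parameters. Choose a periodic orbit of $f$ very close to $\Gamma$, with points $x'$ near $x_i$ and $x''$ near $y_i$. The point

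$$y'\in W^s_{\rm loc}(x')\cap W^u_{\rm loc}(x'')$$

belongs to $\Gamma$ and is near $y_i$. In particular, $y'\ne x'$. Define $\Omega'$ from $(x',y')$ as $\Omega$ was defined from $(x_i,y_i)$. By continuity, we can arrange that $|\Omega'(v)-v|\le2\epsilon r_i/3$ for all $v$. Brouwer's theorem, applied to $v\mapsto v-\Omega'(v)$, gives a zero of $\Omega'$.

At this zero the offset lies in $E^u(z)$. It is also a chord of the local stable manifold of $c_v(x')$, so it vanishes. Thus $c_v(y')$ lies on the leaf of $c_v(x')$ and on the unstable manifold of its orbit. Since $\|g_v-f\|_{C^1}=O(\epsilon)$, letting $\epsilon\to0$ finishes the proof. ∎

### D. Steering the homoclinic orbit

Write $O_k=(q_t)$ and $A_t=Dg_k(q_t)$, and keep the same names for the continued bundles. The period $\tau$ of $O_k$ tends to infinity, because $\Gamma$ is infinite.

An *$\epsilon$-chain* is a sequence of nonzero vectors $v_t$ at $q_t$ such that

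$$|v_{t+1}-A_tv_t|\le\epsilon|A_tv_t|.$$

Because $G$ is uniformly contracted, there are $C$ and $\rho<1$ such that, for small $\epsilon$ and large $k$, every $\epsilon$-chain in $G$ satisfies

$$|v_{t+t'}|\le C\rho^{t'}|v_t|,\qquad t'\ge0. \tag{9}$$

**Lemma A.3.** *In Lemma A.2 we may also assume that $g_k$ is affine near each $q_t$, and that the derivative over one period has real eigenvalues with distinct moduli on $V$.*

*Proof.* Let $y$ be the homoclinic point. Fix a closed ball around $y$ that misses the rest of the closure of its orbit. Using a cutoff, replace $g_k$ by its affine part in very small balls around the $q_t$. This change is arbitrarily small in $C^1$. The new map has points $y^u\in W^u(O_k)$ and $y^s\in W^G(O_k)$ whose backward and forward orbits, respectively, are arbitrarily close to those of $y$. A bump in the fixed ball that sends $y^u$ to $y^s$ restores the intersection.

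By (H4), the required spectrum is obtained by replacing $A_t$ with $A_tB_t$. Here $B_t$ preserves $V$, is the identity on the other bundles, and tends uniformly to $I$ as $k\to\infty$. Realize this change by precomposing with

$$q_t+w\mapsto q_t+w+\chi(|w|/r)(B_t-I)w$$

for very small $r$. These maps fix $q_t+E^u$ pointwise, so the backward orbit of the homoclinic point is unchanged. They preserve $q_t+G$, so its forward orbit remains in these subspaces and converges to $O_k$ by (9). ∎

Let $V=V_1\oplus\dots\oplus V_\nu$ be the splitting into eigenlines along $O_k$, in decreasing order of modulus. Put

$$Z=V_\nu\oplus G_{j+1},$$

and let $H$ be the sum of all the other bundles and eigenlines. Then $E^u\subset H$ and $\dim H=m$. Over one period, every eigenvalue on $Z$ has smaller modulus than every eigenvalue on $H$.

**Lemma A.4.** *Fix a small $\epsilon>0$. For large $k$, every nonzero vector of $V$ along $O_k$ is joined to $V_\nu$ by a finite $\epsilon$-chain in $V$.*

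*Proof.* For $i<\nu$, put $V'=V_1\oplus\dots\oplus V_i$ and $V''=V_{i+1}\oplus\dots\oplus V_\nu$. We first show that, for large $k$, some $\epsilon$-chain leads from $V'$ to $V''$.

Suppose that none does. Then unit vectors of $V'$ have distance more than $\epsilon$ from $V''$. Hence $|v'|\le|v'+v''|/\epsilon$ for $v'\in V'$ and $v''\in V''$. It follows that a chain may multiply its $V'$-component by $1-\epsilon^2$ at each step.

Choose $\ell$ with $4(1-\epsilon^2)^{\ell-1}\le\epsilon^2$, and write $A^\ell$ for the product of $\ell$ consecutive matrices. Suppose that unit vectors $v'\in V'$ and $v''\in V''$ satisfy $|A^\ell v''|>\frac12|A^\ell v'|$. From the preimage of $v'$, a chain can move to $v'+\epsilon v''$. After $\ell-1$ shrinking steps and one more application of the derivative, we obtain

$$(1-\epsilon^2)^{\ell-1}A^\ell v'+\epsilon A^\ell v''.$$

The first term has length at most $\epsilon/2$ times that of the second. The chain may therefore discard it and land in $V''$, a contradiction. So $V'$ $\ell$-dominates $V''$, with $\ell$ independent of $k$. If this happened for infinitely many $k$, (H3) would give a dominated splitting of $V$ over $\Gamma$. There is none, so the crossing chains exist.

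Now let $V_i$ carry the first nonzero component of a vector $v$, with $i<\nu$. Let $v'\in V'$ be the start of a crossing chain. Choose $\tilde v'\in V'$ very close to $v'$ with a nonzero $V_i$-component. The forward iterates of $v$ and the backward iterates of $\tilde v'$ both approach $V_i$ in direction. A chain can therefore follow $v$, jump to a scalar multiple of a distant backward iterate of $\tilde v'$, and arrive at a multiple of $v'$. It then crosses to $V''$. This increases the index of the first nonzero component, and repetition reaches $V_\nu$. ∎

**Lemma A.5.** *Arbitrarily close to $f$ there is a map $g$ that agrees with some $g_k$ near $O=O_k$ and has a homoclinic orbit of $O$ that eventually lies in the subspaces $q_t+Z$.*

*Proof.* Fix a small $\epsilon$ and a large $k$. The homoclinic orbit of $g_k$ is eventually $q_t+v_t$, with $v_t\in G$ and $v_{t+1}=A_tv_t$. If the $V$-component of $v_t$ vanishes, there is nothing to do. Otherwise its direction approaches $V$. At a late time, jump into $V$, follow a chain from Lemma A.4, and then continue without jumps in $V_\nu$. Call the resulting sequence $(v_t)$ again.

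Realize each of the finitely many jumps by a bump in $B(q_t+v_t,\,c|v_t|)$. Here $c<1/4$ is fixed and smaller than the sine of the least angle between $E^u$ and $G$, and $\epsilon$ is small compared with $c$. By (9), all these balls are as close to $O$ as we like, and $|v_{t+\tau}|\le|v_t|/10$ for large $k$.

The balls are consequently disjoint, and each misses the other points $q_{t'}+v_{t'}$. They also miss the local unstable subspaces and the remaining finite part of the homoclinic orbit. Composing $g_k$ with these bumps gives the required orbit, at a $C^1$ cost of $O(\epsilon)$ uniformly in $k$. ∎

### E. Multiplying the homoclinic orbit

From now on $g$ and $O$ are fixed, and all perturbations are arbitrarily small. Put the origin at a point of $O$, and let $L=Dg^\tau(0)$. Near the origin, $g^\tau=L$.

**Lemma A.6.** *After an arbitrarily small perturbation supported away from $O$, infinitely many distinct homoclinic orbits eventually lie in the subspaces $q_t+Z$.*

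*Proof.* Choose points $a_-\in E^u$ and $a_+\in Z$ near the origin, on the backward and forward ends of the homoclinic orbit. Let $T$ be the iterate of $g$ that takes $a_-$ to $a_+$. A small change of the derivative at $a_-$, leaving the orbit fixed, makes $T(E^u)$ transverse to $E^s$ at $a_+$ and $T^{-1}(Z)$ transverse to $H$ at $a_-$.

Replace $a_-$ by $L^{-i}a_-$ and $a_+$ by $L^ia_+$, with $i$ large. The gaps in the spectrum of $L$ then give local descriptions

$$T^{-1}(Z)=\{a_-+\zeta+\phi_-(\zeta):\zeta\in Z\},\qquad T(E^u)=\{a_++\xi+\phi_+(\xi):\xi\in E^u\}.$$

Here $\phi_-$ takes values in $H$ and $\phi_+$ in $E^s$. Both vanish at zero and have arbitrarily small derivative near zero. Define

$$\psi_-(a_-+w+\zeta)=a_-+w+\zeta+\phi_-(\zeta)\qquad(w\in H,\ \zeta\in Z),$$

$$\psi_+(a_++\xi+w)=a_++\xi+w-\phi_+(\xi)\qquad(\xi\in E^u,\ w\in E^s).$$

Cut these maps off to the identity outside tiny balls around $a_-$ and $a_+$. They are $C^1$-close to the identity. Moreover, $\psi_-$ fixes $E^u$ pointwise and $\psi_+$ fixes $Z$ pointwise.

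Replace $g$ by $\psi_+\circ g\circ\psi_-$. Near $a_-$, the new transition $\psi_+T\psi_-$ maps $E^u$ onto a neighborhood of $a_+$ in $a_++E^u$, and it maps $a_-+Z$ into $Z$.

For large $t$, the point $a_++L^{-t}a_-$ therefore lies in $W^u(O)$. During the next $t$ periods, its orbit follows the forward orbit of $a_+$ and then the backward orbit of $a_-$. It meets the two tiny balls only at the ends of this passage, so it evolves linearly and arrives at

$$a_-+L^ta_+\in a_-+Z.$$

The transition then sends it into $Z$ near $a_+$, after which it converges to $O$ without returning near $a_+$. Different $t$ give different last visits near $a_+$, and hence different orbits. ∎

### F. Forming the test set

Fix $K$, and take $P=\{P_1,\dots,P_J\}$ from Lemma A.1. Identify $\mathbb R^m$ isometrically with $H$. By Lemma A.6, choose homoclinic points $p_0,\dots,p_J\in Z$ on distinct orbits, whose forward orbits stay well inside the region where $g$ is affine.

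Relabel them so that $|L^tp_0|=\max_i|L^tp_i|$ for infinitely many $t$, and consider only those $t$. Put $r_t=\operatorname{dist}(L^tp_0,H)$, which is comparable to $|L^tp_0|$. Given $\alpha>0$, replace $p_1,\dots,p_J$ by their images under one sufficiently high power of $L$. Then

$$|L^tp_i|\le\alpha r_t,\qquad1\le i\le J. \tag{10}$$

Let $\Pi$ be the orthogonal projection onto $H$, and define vectors in $H$ by

$$w_0=-L^{-t}\Pi L^tp_0,\qquad w_i=r_tL^{-t}P_i\quad(1\le i\le J).$$

Choose $\rho_1<\rho_2<1$ strictly between the moduli of the eigenvalues on $Z$ and those on $H$. Then

$$\max_{0\le t'\le t}|L^{t'}w_i|\le C(\rho_1/\rho_2)^t\to0. \tag{11}$$

Fix disjoint closed balls around the $p_i$ that contain no other point of the closure of their orbits. Postcompose $g$ with bumps in these balls having displacements $w_i$. By (11), the perturbation tends to zero in $C^1$ as $t\to\infty$.

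The new backward orbit of $p_i+w_i$ is the old backward orbit of $p_i$, so $p_i+w_i\in W^u(O)$. By (11) again, its next $t$ periods avoid the bumps and stay in the affine region. Thus $W^u(O)$ contains

$$L^t(p_0+w_0)=r_te,\qquad L^t(p_i+w_i)=r_tP_i+L^tp_i\quad(1\le i\le J),$$

where $e$ is a unit vector orthogonal to $H$. By (10), after division by $r_t$ these points are within $\alpha$ of an isometric copy of $P^+$. For small $\alpha$, Lemma A.1 puts the perturbed map in $\mathcal O(m,K)$. This proves (5) and Theorem III.2. ∎

## Appendix B. Proof of Theorem III.1

Let $S$ be an inertial manifold of dimension $n$. Call $h$ *immersive* if $DF(x)$ is injective on $T_xS$ for every $x\in\mathcal M$. This is an open condition. We show that it is dense. Note that $M\ge n$.

First let $q$ have period $\tau<M$. The matrix $R=Df^{-\tau}(q)|_{T_qS}$ has distinct eigenvalues. By the Vandermonde argument used in [1], there is a covector $\beta$ for which $\beta,\beta R,\dots,\beta R^{n-1}$ are independent. The rows of $DF(q)|_{T_qS}$ have the form

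$$\beta_iR^t,\qquad0\le i<\tau,\quad0\le t<m_i,\qquad\textstyle\sum_im_i=M.$$

The $\beta_i$ can be chosen freely through the differentials of $h$ along the orbit. The choice $\beta_i=\beta R^{m_0+\dots+m_{i-1}}$ gives rank $n$, so rank $n$ holds off a proper algebraic set. A small change of $h$ achieves it at all of the finitely many such points, and hence on a neighborhood of them in $\mathcal M$.

Cover the rest of $\mathcal M$ by finitely many compact sets $Q\subset\mathcal M$. We may take each to lie in a chart of $S$ and to have a neighborhood whose images under $f^0,\dots,f^{-(M-1)}$ are disjoint. Near $Q$, the coordinates of $F$ can then be changed independently by changing $h$.

In the chart, approximate $F|_S$ by a smooth map $\tilde F$. The set $D\tilde F(Q)$ has upper box-counting dimension at most $d$. The $M\times n$ matrices of rank below $n$ have codimension $M-n+1>d$. Hence, for almost every matrix $A$, the sum $D\tilde F+A$ has rank $n$ throughout $Q$. Treating the sets $Q$ in turn, with successively smaller changes, proves density.

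By Theorem II.2, a dense set of functions $h$ is immersive and also makes $F$ one-to-one. For such an $h$, suppose that $|F(x_i)-F(y_i)|/|x_i-y_i|\to0$. By injectivity, a subsequence of these pairs converges to a single point $x$. The normalized chords then accumulate at a unit vector of $T_xS$ in the kernel of $DF(x)$, which is impossible. So $F$ is stable.

Finally, stability is an open condition, because a $C^1$-small change of $h$ changes $F$ by a map with small Lipschitz constant. ∎

## Appendix C. Proof of Theorem III.3

### A. Hyperbolicity and dimension

Let $f$ be the map (4). It contracts the vertical discs by a factor of at most $2\lambda$ and expands the angle by $k$. Its attractor is hyperbolic and transitive. The same holds for the attractor $\mathcal M_g$ of any nearby $g$, which is conjugate to it.

Points of the solenoid with the same angle and the same last $t$ inverse branches correspond to points of $\mathcal M_g$ at distance $O((3\lambda)^t)$. Thus $\mathcal M_g$ lies within $O((3\lambda)^t)$ of $k^t$ unstable arcs of bounded length, and

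$$d\le1+\frac{\log k}{\log(1/(3\lambda))}.$$

Fix $\lambda$ so that this is at most $1+\epsilon$. Near $f$, condition $(\mathrm P_{N+1})$ holds on an open dense set. On that set, claims 1, 2 and 4 follow from Theorems II.2 and III.1.

We prove claim 3 for every $g$ that is sufficiently $C^2$-close to $f$. In the next two subsections, $o(1)$ denotes a quantity that tends uniformly to zero as $g\to f$ in $C^2$.

### B. Linearized cross-sections

The orbits of $f$ that stay over $\bigcup_i\Theta_i$ form a horseshoe coded by all sequences of $J$ symbols. Near it, $f$ is affine on each branch. Let $\Gamma\subset\mathcal M_g$ be its continuation.

For $x\in\Gamma$, let $\pi_x:\mathbb R\times\mathbb R^b\to\mathbb R^b$ be the projection along $E^u(x)$. Define matrices by

$$\pi_{gx}Dg(x)=B(x)\pi_x,\qquad B_t(x)=B(g^{t-1}x)\cdots B(x).$$

On branch $i$ we have $B(x)=\lambda(I+u_iu_i^T)+o(1)$. So $B(x)$ has singular values in $[\lambda/2,3\lambda]$ and condition number at most $3$. Local unstable curves have uniformly bounded curvature, so $B$ is uniformly Lipschitz along them.

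If $x$ and $x'$ have the same symbols at all times before $t$, then, uniformly in $t$,

$$B_t(x')B_t(x)^{-1}=I+o(1). \tag{12}$$

Indeed, $s$ steps before time $t$ the two orbits lie on one local unstable curve, at distance $O((2/k)^s)$. The left side of (12) is a product over $s$ of the matrices $B(g^{t-s}x')B(g^{t-s}x)^{-1}$, each conjugated by a matrix of condition number at most $3^s$. Its distance from $I$ is therefore at most

$$\prod_{s\ge1}\Big(1+3^s\min\{o(1),\,C(2/k)^s\}\Big)-1.$$

This tends to zero because $k>6$.

Let $\Sigma_x\subset\Gamma$ consist of the points with the same symbols as $x$ at all times $t\ge0$. It lies in a nearly vertical stable disc. For $y\in\Sigma_x$, define

$$\Phi_x(y)=\lim_{t\to\infty}B_t(x)^{-1}\pi_{g^tx}(g^ty-g^tx).$$

By Taylor's formula, consecutive terms differ by at most $o(1)(2/\lambda)^{t+1}(3\lambda)^{2t}|y-x|^2$. Since $18\lambda<1$, the limit is uniform, and

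$$|\Phi_x(y)-\pi_x(y-x)|\le o(1)\,|y-x|^2. \tag{13}$$

The compact sets $\mathcal K_x=\Phi_x(\Sigma_x)$ depend continuously on $x$ and lie in the ball of radius $3$. The definition also gives

$$B_t(x)\mathcal K_x\subset\mathcal K_{g^tx}. \tag{14}$$

There is $c>0$ such that *every $\mathcal K_x$ has a point at distance at least $c$ from any given hyperplane.* To see this, first take $g=f$. Then $\mathcal K_x$ is a translate of the Cantor set generated by the $J$ affine branches. The linear space parallel to its affine hull is nonzero and invariant under every $u_iu_i^T$. It therefore contains every $u_i$ that is not orthogonal to it. These vectors span $\mathbb R^b$, because the net is fine. So the Cantor set has positive width, and (13) carries the claim to nearby $g$.

### C. Removing a linear distortion

**Lemma C.1.** *Given $x\in\Gamma$, an invertible matrix $Q$ and a time $t_0$, there are $t\ge t_0$ and $x'\in\Gamma$ such that $x'$ has the same symbols as $x$ before time $t_0$, and $B_t(x')Q$ has condition number at most $2$.*

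*Proof.* Start with $x'=x$ and $t=t_0$, and write $Q_t=B_t(x')Q$. Suppose that its condition number exceeds $2$. Let $u$ be a left singular vector for its smallest singular value. Multiplication by $I+uu^T$ then doubles $|\det Q_t|$ and leaves $\|Q_t\|$ unchanged.

Change the symbol of $x'$ at time $t$ to an $i$ with $|u_i-u|\le\eta$. By (12),

$$Q_{t+1}=\lambda E\,(I+uu^T)Q_t,\qquad\|E-I\|\le3\eta.$$

The quantity $\|Q_t\|^b/|\det Q_t|$ is therefore multiplied by at most

$$\frac12\Big(\frac{1+3\eta}{1-3\eta}\Big)^b<\frac34.$$

This quantity is always at least one, so the procedure stops. ∎

### D. Finding the test sets

Call a finite set $Y\subset\mathbb R^b$ *visible* if, for every $\alpha>0$, there are $x\in\Gamma$ and an invertible matrix $R$ such that:

- $\|R\|\le\alpha$, and $R$ has condition number at most $2$;
- every point of $Y$ is within $\alpha$ of $R^{-1}\mathcal K_x$.

The first requirement can be ignored when checking visibility. Indeed, suppose that $Q^{-1}\mathcal K_x$ approximates the points of $Y$, for some invertible $Q$. Apply Lemma C.1 with $t_0$ large, and put $R=B_t(x')Q$. This matrix meets the first requirement. By (14), the set $R^{-1}\mathcal K_{g^tx'}$ contains $Q^{-1}\mathcal K_{x'}$, which is arbitrarily close to $Q^{-1}\mathcal K_x$.

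**Lemma C.2.** *Let $H=\mathbb R^{b-1}\times\{0\}$. If $Y\subset H$ is visible and $v\in\mathbb R^b$, then $Y\cup\{v\}$ is visible.*

*Proof.* Take $x$ and $R$ for $Y$ at accuracy $\alpha<1$. Choose a point of $\mathcal K_x$ at distance at least $c$ from $RH$. Write its image under $R^{-1}$ as $w+\gamma e_b$, with $w\in H$. Then

$$|\gamma|\ge c/\|R\|,\qquad|w|\le6/\|R\|.$$

Choose $v'\notin H$ within $\alpha$ of $v$. Let $T$ be the invertible linear map that fixes $H$ pointwise and has $Te_b=(v'-w)/\gamma$. Since $|Te_b|\le(|v'|+6)/c$, its norm is bounded independently of $\alpha$. Thus $TR^{-1}\mathcal K_x$ contains $v'$ and comes within $O(\alpha)$ of every point of $Y$. ∎

The set $\{0\}$ is visible. By induction, so is every finite subset of $H\cup\{e_b\}$.

Now let $P\subset\mathbb R\times H=\mathbb R^{N-1}$ be finite. Then $P^+\subset\mathbb R\times Y$ for a visible set $Y$. Keep $g$ fixed, take $x$ and $R$ for $Y$ at accuracy $\alpha\to0$, and put $r=\|R\|$. By (13), for each $v\in Y$ there is $y_v\in\Sigma_x$ with

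$$|y_v-x|=O(r),\qquad\pi_x(y_v-x)=Rv+o(r).$$

For $(s,v)\in P^+$, move $y_v$ along its unstable curve until its angle differs from that of $x$ by $rs$. This curve lies in $\mathcal M_g$. The displacement is $O(r)$ and $E^u$ is continuous, so the $\pi_x$-coordinate changes by $o(r)$.

In the coordinates $(\theta,\pi_x)$ centered at $x$, the attractor therefore contains the image of $P^+$ under $(s,v)\mapsto(rs,Rv)$, up to errors $o(r)$. This linear map has distortion at most $2$, and the coordinates have uniformly bounded distortion. A stable embedding of $\mathcal M_g$ in $\mathbb R^{N-1}$ would thus embed every $P^+$ in $\mathbb R^{N-1}$ with one common bound on the distortion. This contradicts Lemma A.1 and proves claim 3. ∎
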